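# Neural Optimization Kernel: A Short Proof of the Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Lyu and Tsang on the Neural Optimization Kernel (NOK) says that a $T$-layer network decreases a regularized objective at every layer, and minimizes it at rate $O(1/T)$ when the regularizer is convex. We derive this from the Pythagorean theorem and one scalar lemma. The proof uses no gradients, subgradients or smoothness inequalities, and it treats finite and infinite width together. The published convergence inequality contains one erroneous summand and is false as printed, even for ReLU. We show that this summand must be deleted, and we prove the inequality with every other term kept or strengthened.

## 1 Introduction

The layers of a deep network can sometimes be read as steps of an optimization algorithm. Lyu and Tsang [1] built the NOK family on this idea. Their central result is a convergence inequality with explicit remainder terms [1, Theorem 2]. It comes with a descent property for non-convex regularizers and with finite-width versions of both statements [1, Theorems 1, 3, 4]. The four proofs use fourteen lemmas.

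A NOK layer is a proximal gradient step, so a shorter route is the analysis of Beck and Teboulle [2]. That analysis linearizes the smooth term, bounds the linearization error from both sides, and tests the resulting inequality at the optimum and at the previous iterate. It gives the rate, but with smaller remainder terms than those claimed in [1]. Larger ones follow from the refined descent inequality presented by Chen and Zhang [3]; see also Teboulle and Vaisbourd [4]. Recently, Berg Thomsen et al. [5] gave a short potential-function proof of the sharp bounds for the proximal point method in a positive definite metric.

Our argument is closest to two older ideas. Daubechies, Defrise and De Mol [6] derived iterative thresholding from a surrogate functional, for operators of norm less than one. We use the same surrogate at norm one, where it defines a degenerate proximal point method in the sense of Bredies et al. [7]. Csiszár and Tusnády [8] analyzed alternating minimization through the values of the successive subproblems; see Léger and Aubin-Frankowski [9] for rates. We also follow these values, and we take the two test points from [2]. Our observation is that the orthogonality in NOK gives both the surrogate and the refined descent directly, so that the analysis of the smooth term can be dropped.

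This note makes three contributions:

- We prove the descent property and the convergence inequality at all widths. After a two-line identity and a scalar lemma, the convergence proof consists of two substitutions and one sum.
- We correct the statement. The weight of the first step must be zero, and the weight $t+1$ of each later step can be raised to $2t$.
- As a by-product, we prove the Rademacher bound of [1] without the contraction lemma.

## 2 Neural Optimization Kernel

Let $w$ be a random vector in $\mathbb R^d$ with $\mathbb E[ww^\top]=I_d$. Let $\mathcal F$ be the space of square-integrable real functions on the underlying probability space, with $\|f\|^2=\mathbb E[f^2]$. Euclidean norms are written $\|\cdot\|_2$. In [1], $w$ is standard Gaussian or uniform on $\sqrt d\,\mathbb S^{d-1}$. Both qualify, since their second moments are rotation invariant and have trace $d$.

The operator $\mathcal Af=\mathbb E[wf]$ has adjoint $\mathcal A^*x=w^\top x$, and $\mathcal A\mathcal A^*=I_d$. Hence $\mathcal A^*$ is an isometry, and $P=I-\mathcal A^*\mathcal A$ projects orthogonally onto the complement of its range. The Pythagorean theorem gives

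$$\|f\|^2=\|\mathcal Af\|_2^2+\|Pf\|^2. \tag{1}$$

Let $\phi:\mathbb R\to(-\infty,+\infty]$ be measurable, bounded below and not identically $+\infty$. The activation $h$ is its proximal operator: $h(z)$ is a measurably chosen minimizer of $u\mapsto\phi(u)+\frac12(u-z)^2$. For an input $x\in\mathbb R^d$, the objective is

$$Q(f)=\tfrac12\|x-\mathcal Af\|_2^2+\mathbb E[\phi(f)].$$

Starting from any $f_0\in\mathcal F$, the layers are

$$a_t=\mathcal A^*x+Pf_t,\qquad f_{t+1}=h(a_t). \tag{2}$$

We write $\Delta_t=f_{t+1}-f_t$. Complete proofs of the statements below are in the Appendix.

**Proposition 1.** *For all $f,f_t\in\mathcal F$,*

$$J_t(f):=\mathbb E\big[\phi(f)+\tfrac12(f-a_t)^2\big]=Q(f)+\tfrac12\|P(f-f_t)\|^2. \tag{3}$$

**Intuition:** The activation minimizes the left side of (3) pointwise. The right side is the objective plus a penalty that vanishes at $f_t$. Both theorems follow by comparing $f_{t+1}$ with other candidates in this one problem.

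**Theorem 1 (Monotonic Descent).** *Suppose $|h(z)|\le c(1+|z|)$ for some constant $c$. Then for all $t\ge0$,*

$$Q(f_{t+1})\le Q(f_t)-\tfrac12\|P\Delta_t\|^2 .$$

**Remark:** This is [1, Theorem 1], because $P\Delta_t=\Delta_t-w^\top\mathbb E[w\Delta_t]$. The growth condition covers both alternatives assumed there.

**Theorem 2 (Convergence Rate).** *Suppose $\phi$ is convex. Let $f_*\in\mathcal F$ minimize $Q$, and put $e_t=f_t-f_*$. Then for all $T\ge1$,*

$$
T\big(Q(f_T)-Q(f_*)\big)\le\frac12\|e_0\|^2-\frac12\|e_T\|^2-\frac12\sum_{t=0}^{T-1}\|\mathcal Ae_t\|_2^2-\frac12\sum_{t=0}^{T-1}\gamma_t\|\Delta_t\|^2 \tag{4}
$$

*with $\gamma_t=2t$. In particular, $Q(f_T)-Q(f_*)\le\|f_0-f_*\|^2/(2T)$.*

**Remark:** Theorem 2 of [1] asserts (4) with $\gamma_t=t+1$, under an additional growth condition on $h$. Since $2t\ge t+1$ for $t\ge1$, we recover the whole printed inequality except for the single summand $-\frac12\|\Delta_0\|^2$. No proof can recover that summand.

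**Proposition 2.** *Let $f_0=0$ and $\|x\|_2=1$.*

*(i) If $h$ is ReLU and $w$ is symmetric, there is a minimizer $f_*$ for which (4) with $\gamma_t=t+1$ fails at every $T\ge1$.*

*(ii) If $\phi=0$, there is a minimizer $f_*$ for which (4) fails at every $T\ge1$ whenever $\gamma_0>0$, whatever the other weights are.*

**Remark:** The error in [1] is an index shift. The bound $Q(f_T)\le Q(f_t)-\frac12\sum_{i=t}^{T-1}\|\Delta_i\|^2$ is summed there with $Q(f_{t+1})$ in place of $Q(f_t)$. Repairing this gives $\gamma_t=t$, so the $O(1/T)$ rate claimed in [1] is unaffected.

**Comparison with earlier proofs:** Every route in Table 1 uses the optimality of the proximal step and ends with a summation. The table lists what else each one needs. In the second and third rows, the linearization error at $f_*$ is kept in order to obtain the terms $\|\mathcal Ae_t\|_2^2$.

*Table 1: Routes to inequality (4).*

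| Route | Further ingredients | $\gamma_t$ for $t\ge1$ |
|---|---|---|
| [1], repaired | Two quadratic expansions of the loss, polarization, Bessel's inequality, an integrability lemma | $t$ |
| [2] | Gradient of the loss, upper and lower bounds on its linearization, completing the square | $t$ |
| [2] with [3, Theorem 3.2] | The previous row, the smooth convex interpolation inequality, and a subgradient bound derived from nonexpansiveness | $2t-1$ |
| This note | Identity (1), and nonexpansiveness of the scalar map $h$ | $2t$ |

Only the last row reaches the printed weight at every $t\ge1$. The saving relies on $\mathcal A\mathcal A^*=I_d$, whereas [2, 3] treat general smooth losses.

## 3 Structured Approximation

A network of width $N$ uses a matrix $W\in\mathbb R^{d\times N}$ with $\frac1NWW^\top=I_d$. With $\widehat P=I_N-\frac1NW^\top W$, its objective and layers are

$$\widehat Q(y)=\frac12\Big\|x-\frac1NWy\Big\|_2^2+\frac1N\sum_{i=1}^N\phi(y_i),\qquad y_{t+1}=h(W^\top x+\widehat Py_t).$$

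**Theorem 3.** *For all $t\ge0$,*

$$\widehat Q(y_{t+1})\le\widehat Q(y_t)-\frac1{2N}\|\widehat P(y_{t+1}-y_t)\|_2^2 .$$

*If $\phi$ is convex and $y^*$ minimizes $\widehat Q$, then for all $T\ge1$,*

$$
\begin{aligned}
T\big(\widehat Q(y_T)-\widehat Q(y^*)\big)\le{}&\frac{\|y_0-y^*\|_2^2-\|y_T-y^*\|_2^2}{2N}-\frac12\sum_{t=0}^{T-1}\Big\|\frac1NW(y_t-y^*)\Big\|_2^2\\
&-\frac12\sum_{t=0}^{T-1}\frac{2t}N\|y_{t+1}-y_t\|_2^2 .
\end{aligned}
$$

**Remark:** The first statement is [1, Theorem 3]. The second corrects and strengthens [1, Theorem 4] in the same way as above. The correction is again necessary, since Proposition 2(ii) applies to every such $W$.

## 4 Rademacher Complexity

The Pythagorean identity also controls the size of the features. Consider networks

$$y_0=0,\qquad y_{t+1}=h\big(D_t^\top x+(I-D_t^\top D_t)y_t\big),\qquad g(x)=v^\top y_T,$$

where $D_tD_t^\top=I_d$, $\|v\|_2\le B$, and $|h(y)|\le|y|$ entrywise. The structured networks of [1] are the case $D_t=R_t^\top D$ with $R_t$ orthogonal.

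Fix inputs $X=[x_1,\dots,x_n]$ with labels $b_1,\dots,b_n$. Let $\ell(z,b)$ be $L$-Lipschitz in $z$, and put $\widetilde\ell(z,b)=\ell(z,b)-\ell(0,b)$.

**Theorem 4.** *If the features $u_i=y_T(x_i)$ satisfy $|u_i^\top u_j|\le\mu\|u_i\|_2\|u_j\|_2$ for $i\ne j$, where $\mu\ge0$, then*

$$\frac1n\sum_{i=1}^n\big|\widetilde\ell(g(x_i),b_i)\big|\le\frac{LB\sqrt{((n-1)\mu+1)T}}{n}\,\|X\|_F .$$

**Remark:** The right side therefore bounds $\frac1n\sum_i\epsilon_i\widetilde\ell(g(x_i),b_i)$ for every choice of signs $\epsilon_i$. So it bounds the empirical Rademacher complexity of the loss class whenever all networks in the class have coherence at most $\mu$. This is [1, Theorem 6], read as in its proof, where the sample is fixed and the coherence bound is uniform over the parameters.

## 5 Conclusion and Future Work

Each NOK layer exactly minimizes the objective plus a squared projection of the step. Descent and the corrected convergence inequality follow at every width by evaluating this surrogate at two points. We have not revisited the $k$-sparse estimate or the passage to population risk [1, Theorems 5, 7]. It would be interesting to find an analogue of (4) when the operator $\mathcal A$ changes between layers, as it does under supervised training.

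## References

[1] Y. Lyu and I. Tsang. Neural Optimization Kernel: Towards robust deep learning. arXiv:2106.06097, 2021.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2:183–202, 2009.

[3] B. Chen and H. Zhang. On proximal gradient mapping and its minimization in norm via potential function-based acceleration. arXiv:2212.07149, 2022. The refined descent inequality is credited there to X. Zhang and H. Zhang, arXiv:1902.09181.

[4] M. Teboulle and Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.* 201:63–96, 2023.

[5] D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut and A. Taylor. Finding simple proofs for first-order optimization. arXiv:2607.08753, 2026.

[6] I. Daubechies, M. Defrise and C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57:1413–1457, 2004.

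[7] K. Bredies, E. Chenchene, D. A. Lorenz and E. Naldi. Degenerate preconditioned proximal point algorithms. arXiv:2109.11481, 2021.

[8] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Suppl. 1:205–237, 1984.

[9] F. Léger and P.-C. Aubin-Frankowski. Gradient descent with a general cost. arXiv:2305.04917, 2023.

[10] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93:273–299, 1965.

## Appendix

### A Proof of Proposition 1

Since $\mathcal AP=0$, $P\mathcal A^*=0$ and $P^2=P$, we have $\mathcal Aa_t=x$ and $Pa_t=Pf_t$. Applying (1) to $f-a_t$ gives

$$\|f-a_t\|^2=\|\mathcal Af-x\|_2^2+\|P(f-f_t)\|^2 .$$

Halve this and add $\mathbb E[\phi(f)]$. ∎

### B Proof of Theorem 2

We need one classical fact about proximal maps (see [10]), and only on the real line.

**Lemma 1.** *Let $\phi$ be convex and $q_z(u)=\phi(u)+\frac12(u-z)^2$. Then for all real $u,z$,*

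$$q_z(h(z))+\tfrac12(u-h(z))^2\le q_z(u), \tag{5}$$

*and $h$ is 1-Lipschitz.*

*Proof.* Put $p=h(z)$, so that $q_z(p)$ is finite. For $0<s<1$, minimality and convexity give

$$q_z(p)\le q_z\big((1-s)p+su\big)\le(1-s)q_z(p)+s\,q_z(u)-\tfrac12s(1-s)(u-p)^2 .$$

Subtract $(1-s)q_z(p)$, divide by $s$ and let $s\to0$ to get (5). Next let $p'=h(z')$. Adding (5) for $(z,u)=(z,p')$ and $(z',p)$ gives $(p-p')^2\le(p-p')(z-z')$. Hence $|p-p'|\le|z-z'|$. ∎

*Proof of Theorem 2.* Since $h$ is Lipschitz, every $f_t$ lies in $\mathcal F$. Put

$$m_t=J_t(f_{t+1})=Q(f_{t+1})+\tfrac12\|P\Delta_t\|^2 .$$

Take expectations in (5) with $z=a_t$ and $u=f$. By (3), for every $f\in\mathcal F$,

$$m_t+\tfrac12\|f-f_{t+1}\|^2\le Q(f)+\tfrac12\|P(f-f_t)\|^2. \tag{6}$$

First take $f=f_*$. Then $m_t$ is finite, and by (1),

$$m_t-Q(f_*)\le\tfrac12\|e_t\|^2-\tfrac12\|e_{t+1}\|^2-\tfrac12\|\mathcal Ae_t\|_2^2. \tag{7}$$

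Next take $f=f_t$ with $t\ge1$. The Lipschitz property gives $\|\Delta_t\|\le\|a_t-a_{t-1}\|=\|P\Delta_{t-1}\|$, so

$$m_t+\tfrac12\|\Delta_t\|^2\le Q(f_t)=m_{t-1}-\tfrac12\|P\Delta_{t-1}\|^2\le m_{t-1}-\tfrac12\|\Delta_t\|^2 .$$

Thus $m_{t-1}-m_t\ge\|\Delta_t\|^2$, and therefore

$$\sum_{t=0}^{T-1}m_t=Tm_{T-1}+\sum_{t=1}^{T-1}t\,(m_{t-1}-m_t)\ge TQ(f_T)+\sum_{t=1}^{T-1}t\|\Delta_t\|^2 .$$

Summing (7) over $t=0,\dots,T-1$ and inserting this bound gives (4) with $\gamma_t=2t$. ∎

### C Proof of Theorem 1

The growth condition keeps every $f_t$ in $\mathcal F$. By the definition of $h$, the function $f_{t+1}$ minimizes the integrand of $J_t$ pointwise. Hence $J_t(f_{t+1})\le J_t(f_t)$, which by (3) is the claim. ∎

### D Proof of Theorem 3

Take the uniform probability on $\{1,\dots,N\}$, and let $w(i)$ be the $i$-th column of $W$. Then $\mathbb E[ww^\top]=I_d$, $\mathcal F=\mathbb R^N$, and

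$$\|y\|^2=\tfrac1N\|y\|_2^2,\quad \mathcal Ay=\tfrac1NWy,\quad \mathcal A^*x=W^\top x,\quad P=\widehat P,\quad Q=\widehat Q .$$

The two claims are now Theorems 1 and 2. No growth condition is needed, because every function on a finite set is square-integrable. ∎

### E Proof of Proposition 2

(i) Here $\phi$ is $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Put $z=w^\top x$ and $z_+=\max(z,0)$. Symmetry of $w$ gives $\|z_+\|^2=\frac12$ and $\mathcal Az_+=x/2$. So $f_*=2z_+$ has $Q(f_*)=0$ and is a minimizer.

If $f_t=cz_+$ with $0\le c\le2$, then $a_t=(1-c/2)z+cz_+$ and $f_{t+1}=(1+c/2)z_+$. By induction $f_t=(2-2^{1-t})z_+$, and so

$$\|e_t\|^2=2\cdot4^{-t},\qquad\|\mathcal Ae_t\|_2^2=4^{-t},\qquad\|\Delta_t\|^2=Q(f_t)=\tfrac12\,4^{-t}.$$

The left side of (4) is positive. With $\gamma_t=t+1$, the right side is

$$\sum_{t=0}^{T-1}4^{-t}\Big(\frac34-\frac12-\frac{t+1}4\Big)=-\frac14\sum_{t=0}^{T-1}t\,4^{-t}\le0 .$$

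(ii) Here $h$ is the identity, and $f_t=\mathcal A^*x$ for all $t\ge1$. Take $f_*=\mathcal A^*x$, which has $Q(f_*)=0$. Then $\|e_0\|=\|\mathcal Ae_0\|_2=\|\Delta_0\|=1$, while $e_t=\Delta_t=0$ for $t\ge1$. Inequality (4) reads $0\le-\gamma_0/2$. ∎

Both activations satisfy $|h(z)|\le|z|$, so both examples meet the hypotheses of [1].

### F Proof of Theorem 4

The vectors $D_t^\top x$ and $(I-D_t^\top D_t)y_t$ are orthogonal. The first has norm $\|x\|_2$, and the second has norm at most $\|y_t\|_2$. Hence $\|y_{t+1}\|_2^2\le\|x\|_2^2+\|y_t\|_2^2$, and so $\sum_i\|u_i\|_2^2\le T\|X\|_F^2$.

We now use the sign argument familiar from the Halász–Montgomery inequality. Choose $s_i\in\{\pm1\}$ with $s_iv^\top u_i=|v^\top u_i|$. Since $|\widetilde\ell(z,b)|\le L|z|$,

$$\sum_i\big|\widetilde\ell(g(x_i),b_i)\big|\le L\,v^\top\sum_is_iu_i\le LB\Big\|\sum_is_iu_i\Big\|_2 .$$

Finally, $|u_i^\top u_j|\le\frac\mu2(\|u_i\|_2^2+\|u_j\|_2^2)$ for $i\ne j$, so

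$$\Big\|\sum_is_iu_i\Big\|_2^2\le\big(1+(n-1)\mu\big)\sum_i\|u_i\|_2^2\le\big(1+(n-1)\mu\big)\,T\,\|X\|_F^2 .$$

Combining the last two displays and dividing by $n$ proves the claim. ∎
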